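# The Price of Protecting Contrasts in Superefficient Estimation of Multivariate Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trend with $p$ components is observed at $n$ times in Gaussian noise of known covariance. Beran's affine shrinkage estimator improves on least squares in total risk but can be far worse at a single time. We require an estimator to be no worse than least squares, at every trend, for each of $N\ge n$ prescribed linear contrasts across time, the $n$ time points among them. Suppose that $p/n\to0$. The risk of the best affine shrinkage remains asymptotically attainable, for every such family of contrasts and every bound on the signal-to-noise ratio, if and only if $p^{-1}\log(eN/n)\to0$. When $n/p$ and the signal-to-noise bound are large enough, the worst-case price of protection has order $\min\{1,p^{-1}\log(eN/n)\}$, apart from an additive cost of adaptation. In the isotropic random trend model with $\log n\ll p\ll n$, we find the exact fraction of the Bayes gain that survives for the worst family. It falls below one when $N$ passes $(e/2)^{p/2}$ on the exponential scale.

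*AMS classification:* 62H12, 62C20, 62J07

*Keywords and phrases:* simultaneous domination, individual risk, restricted Bayes estimator, Efron-Morris estimator, exponential weights, multivariate linear model, Pinsker bound.

## 1. Introduction

A shrinkage fit to a multivariate trend gains on average over time, but it may lose heavily at the time, or in the comparison, that matters to the analyst. This paper determines how many comparisons can be insured against such loss before the average gain erodes.

We observe independent vectors $x_i\sim N_p(\xi_i,\Sigma)$ for $1\le i\le n$, where $n\ge p$. Throughout, $\Sigma$ is known, and we standardize so that $\Sigma=I_p$. In terms of $n\times p$ matrices, $X=\Xi+Z$, where $Z$ has independent standard normal entries. Write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The risk and the signal-to-noise matrix are

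$$R(\hat\Xi,\Xi)=(np)^{-1}\mathrm E|\hat\Xi-\Xi|^2,\qquad W=n^{-1}\Xi'\Xi. \tag{1.1}$$

The least squares estimator $X$ has risk 1. Let $\mathcal A$ be the set of symmetric $p\times p$ matrices with spectrum in $[0,1]$. The risk of $XA$ and its minimum over $A\in\mathcal A$ are

$$\rho(A,W)=p^{-1}\mathrm{tr}[A^2+(I-A)^2W],\qquad \tau(W)=1-p^{-1}\mathrm{tr}(I+W)^{-1}. \tag{1.2}$$

Beran [2] proved, for fixed $p$, that a relative of the Efron-Morris estimator [10] has risk $\tau(W)+o(1)$ uniformly on every set $\{\|W\|\le r\}$. He deduced that it attains Pinsker's [19] asymptotic minimax bound.

That guarantee concerns a sum over time. If $|\xi_1|^2=n$ and the other rows of $\Xi$ vanish, Beran's estimator roughly halves $x_1$. Its squared error at the first time point is then about $n/4$, against $p$ for least squares. The James-Stein rule has the same familiar defect [11, 20].

Call any unit vector $u\in R^n$ a *contrast*. Thus $\Xi'u$ may represent the trend at one time, a change between two times, or an average over a window. Let $\mathcal F_N$ be the collection of lists $\mathcal U=(u_1,\dots,u_N)$ of contrasts that include the coordinate vectors $e_1,\dots,e_n$. Repetition is allowed. An estimator is *protected* on $\mathcal U$, written $\hat\Xi\in\mathcal P(\mathcal U)$, if

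$$\mathrm E|(\hat\Xi-\Xi)'u|^2\le p\qquad\text{for every }u\in\mathcal U\text{ and every }\Xi. \tag{1.3}$$

The right side is the risk of least squares for that contrast. Condition (1.3) is an exact finite-sample requirement, and it implies $R\le1$. Each contrast could of course be estimated separately by the James-Stein rule. The difficulty is that all $N$ estimates must come from one fitted trend.

Define the worst-case price of protection by

$$\Delta_N(r)=\sup_{\mathcal U\in\mathcal F_N}\ \inf_{\hat\Xi\in\mathcal P(\mathcal U)}\ \sup_{\|W\|\le r}\,[R(\hat\Xi,\Xi)-\tau(W)], \tag{1.4}$$

and put $\gamma=\min\{1,p^{-1}\log(eN/n)\}$. We will show that, for an absolute constant $C$,

$$C^{-1}\gamma\ \le\ \Delta_N(r)\ \le\ C\gamma+C(p/n)^{2/3}\log[2(1+r)n/p]. \tag{1.5}$$

The lower bound assumes $n\ge Cp$ and $r\ge C/\gamma$. Hence, for fixed $p$, Beran's theorem cannot be strengthened to give domination at every time. On the other hand, when $p\to\infty$ and $p/n\to0$, the risk $\tau(W)$ can be kept while protecting any $ne^{o(p)}$ contrasts, whatever their geometry. For the random trend model we also obtain an exact limit.

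Efron and Morris [11] and Stein [22] limited the harm to individual coordinates by truncating the shrinkage. Brown [7] and Shinozaki [21] studied when one estimator improves on least squares under a whole class of quadratic losses. Berger [3] selected, under a single loss, minimax estimators that do well for a given prior. Blanchard, Fermanian and Marienwald [5] gave risk bounds, with remainder terms, for each of many high-dimensional mean vectors.

Closest to (1.3) is work on matrix quadratic loss. Matsuda and Strawderman [18] proved that the Efron-Morris estimator improves every linear combination of the *columns* of $\Xi$ when $n>p+1$, and Matsuda [17] drew consequences for Pinsker adaptation. The transposed statement protects all contrasts but requires $p>n+1$, the opposite of the trend setting. The transposed estimator of Abu-Shanab, Kent and Strawderman [1] protects all contrasts when $p\ge3$, but it reduces the risk (1.1) by at most $4/n$. To our knowledge, the dependence of the attainable risk on the number of protected contrasts has not been determined before.

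Section 2 states the lower bounds and the exact limit. Section 3 constructs a protected adaptive estimator for deterministic trends. Section 4 treats fitted values in the multivariate linear model, and Section 5 contains the longer proofs.

## 2. Lower Bounds under Protection

This section gives two lower bounds and a simple estimator that attains the second one. By Jensen's inequality, the bounds also cover randomized estimators. They therefore persist when $\Sigma$ is unknown and is estimated independently of $X$.

**Theorem 2.1.** *There is an absolute constant $C_1$ such that $\Delta_N(r)\ge\gamma/3000$ whenever $N\ge n\ge C_1p$ and $r\ge C_1/\gamma$.*

For a sharp constant, let $\pi_w$ be the random trend model in which the entries of $\Xi$ are independent $N(0,w)$, with $w\ge0$. Without protection, the Bayes risk is $1-1/(1+w)$. Consider limits in which

$$p\to\infty,\qquad p/n\to0,\qquad 2p^{-1}\log(N/n)\to\kappa\in[0,\infty). \tag{2.1}$$

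Let $t_\kappa\ge1$ solve $t-1-\log t=\kappa$, and define

$$\theta(\kappa)=1-[1-2/t_\kappa]_+^2 . \tag{2.2}$$

**Theorem 2.2.** *Under (2.1), for every $w\ge0$,*

$$\liminf\ \sup_{\mathcal U\in\mathcal F_N}\ \inf_{\hat\Xi\in\mathcal P(\mathcal U)}\int R(\hat\Xi,\Xi)\,d\pi_w\ \ge\ 1-\frac{\theta(\kappa)}{1+w}. \tag{2.3}$$

We verify protection through Stein's identity [22]. For a scalar function $f$, let $\nabla_uf(X)$ be the gradient at $y=0$ of $y\mapsto f(X+uy')$. For an $n\times p$ matrix function $G$, let $\mathrm{div}_uG(X)$ be the divergence at $y=0$ of $y\mapsto G(X+uy')'u$. If $G$ is square integrable and has integrable weak derivatives, then

$$\mathrm E|(X-G-\Xi)'u|^2=p+\mathrm E\,S_u(G),\qquad S_u(G)=|G'u|^2-2\,\mathrm{div}_uG. \tag{2.4}$$

Summing (2.4) over $e_1,\dots,e_n$ gives $npR(X-G,\Xi)$. For $p\ge3$, define

$$\hat\Xi_S=\Big(1-\frac1{\phi(X)}\Big)X,\qquad \phi(X)=\max\Big\{\frac{|X|^2}{np-2},\ \max_{u\in\mathcal U}\frac{|X'u|^2}{2(p-2)}\Big\}. \tag{2.5}$$

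**Theorem 2.3.** *For $p\ge3$, the estimator $\hat\Xi_S$ is protected on $\mathcal U$. If (2.1) holds and $p/\log n\to\infty$, then for every $w\ge0$,*

$$\lim\ \sup_{\mathcal U\in\mathcal F_N}\int R(\hat\Xi_S,\Xi)\,d\pi_w=1-\frac{\theta(\kappa)}{1+w}. \tag{2.6}$$

**Proof.** Let $G=X/\phi$. It is $O(|X|^{-1})$ and its derivatives are $O(|X|^{-2})$, so (2.4) applies. Near almost every $X$, the function $\phi$ equals one of the quadratic forms in (2.5). Fix $u\in\mathcal U$. If that form belongs to $v\in\mathcal U$, then $|X'u|\le|X'v|$ and

$$(X'u)'\nabla_u\phi=(u'v)(X'u)'(X'v)/(p-2)\le2\phi .$$

The same bound is immediate for the form $|X|^2/(np-2)$. Hence $\mathrm{div}_uG\ge(p-2)/\phi$. Since $|G'u|^2\le2(p-2)/\phi$, we have $S_u(G)\le0$.

By homogeneity, the full divergence of $G$ is $(np-2)/\phi$. Thus

$$1-R(\hat\Xi_S,\Xi)=(np)^{-1}\mathrm E\big[2(np-2)/\phi-|X|^2/\phi^2\big], \tag{2.7}$$

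and the integrand is nonnegative. Under $\pi_w$, $|X|^2/(np)\to1+w$ in probability. For $t>t_\kappa$, the chi-squared Chernoff bound gives

$$\mathrm P\big[\max_{u\in\mathcal U}|X'u|^2>t(1+w)p\big]\le Ne^{-p(t-1-\log t)/2}\to0,$$

because $2p^{-1}\log N\to\kappa$. Therefore $x=(1+w)/\phi$ lies between $\min(1,2/t)-o_P(1)$ and $1+o_P(1)$, uniformly in $\mathcal U$. The normalized integrand in (2.7) is $(2x-x^2)/(1+w)+o_P(1)$. Letting $t\downarrow t_\kappa$ proves the upper bound in (2.6). Theorem 2.2 supplies the lower bound. ∎

Thus $\theta(\kappa)$ is the exact fraction of the Bayes gain that survives in this regime. It equals one precisely when $\kappa\le1-\log2$. The case $w=0$ concerns a deterministic trend: for the worst family, the least risk at $\Xi=0$ of a protected estimator tends to $[1-2/t_\kappa]_+^2$.

A single large contrast turns off nearly all the shrinkage in $\hat\Xi_S$. This estimator also ignores the eigenvectors of $W$. Uniform results over deterministic trends call for another construction.

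## 3. Protected Adaptive Estimation

For $\alpha\in(0,\infty)^N$ and $B\in\mathcal A$, consider the candidate estimator $X-MXB$, where

$$M=M(\alpha)=\Big(I_n+\sum_{j=1}^N\alpha_ju_ju_j'\Big)^{-1}. \tag{3.1}$$

At $\alpha=0$ this is Beran's candidate $X(I-B)$. A large $\alpha_j$ exempts the contrast $u_j$ from shrinkage.

We will average over $\alpha$ and then over $B$. Data-weighted averaging of shrinkage rules follows George [13], and its analysis through Stein's identity follows Leung and Barron [16] and Dalalyan and Salmon [8]. Gamma weights with small shape parameter are a known sparsity device [14]. Here their behavior under dilation yields both the protection and the risk bound.

Let $c_0=(1-\log2)/4$ and fix $0<c<c_1<c_0$. Choose $\sigma>1/4$ near $1/4$ and $\eta_0\in(0,1)$ near 0 so that, with $\sigma_1=1/(2+2\eta_0)$,

$$\sigma<\sigma_1,\qquad \sigma_1-\sigma-\sigma\log(\sigma_1/\sigma)>c_1,\qquad c_1(1-\eta_0)\ge c(1+\eta_0). \tag{3.2}$$

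Let $D_0$ be the constant in Lemma 5.3 below, and let $k$ be a positive integer.

*Averaging over $\alpha$.* For $B\ne0$, let $D_B=\mathrm{tr}B/\|B\|$, an effective dimension of the kind used by Bock [6]. Put $\epsilon_B=e^{-c_1D_B}$, and define the probability measure

$$\Pi_B(d\alpha)\propto(\det M)^{\sigma D_B}\prod_{j=1}^N\alpha_j^{\epsilon_B-1}e^{-\alpha_j/k}\,d\alpha_j . \tag{3.3}$$

Let $\langle\cdot\rangle_B$ denote expectation under the probability measure proportional to $\exp\{-\mathrm{tr}(BX'MXB)/(4\|B\|)\}\,\Pi_B(d\alpha)$. Define

$$G_B=\langle M\rangle_BXB,\qquad \Psi_B=-4\|B\|\log\int\exp\Big\{-\frac{\mathrm{tr}(BX'MXB)}{4\|B\|}\Big\}\,d\Pi_B . \tag{3.4}$$

*Averaging over $B$.* Put $\eta=\eta_0(p/n)^{2/3}$, $\beta=\eta^{1/2}/(2+2\eta)$ and $C_2=4+4\log[2\sigma/(4\sigma-1)]$. The criterion for weighting $B$ is

$$\mathcal E_B=(1+\eta)\Psi_B-2n\,\mathrm{tr}B+C_2\epsilon_BN. \tag{3.5}$$

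Set $G_0=0$ and $\mathcal E_0=0$. Let $\nu$ be the sum of a unit mass at $0$ and the restriction to $\{D_B\ge D_0\}$ of the uniform probability on $\mathcal A$. Define

$$G^{(k)}=\int G_B\,\omega(dB),\qquad \omega(dB)\propto e^{-\beta\mathcal E_B}\nu(dB), \tag{3.6}$$

where $\omega$ is a probability measure. Since $|G^{(k)}|\le|X|$, a subsequence converges weakly in $L^2(e^{-|X|}dX)$ as $k\to\infty$. Call the limit $G$, and let $\hat\Xi_P=X-G$. This estimator uses no information about $\Xi$.

**Theorem 3.1.** *For every $c\in(0,c_0)$ there is a constant $C$, depending only on $c$, with the following property. For all $p\le n\le N$ and $\mathcal U\in\mathcal F_N$, the estimator $\hat\Xi_P$ is protected on $\mathcal U$. Moreover, for every $\Xi$ and every $A\in\mathcal A$ other than $I$,*

$$R(\hat\Xi_P,\Xi)\le\rho(A,W)+\frac{CN}{np}\,e^{-cD_{I-A}}+C\Big(\frac pn\Big)^{2/3}\log\Big[\frac{2n}p\Big(1+\frac{\mathrm{tr}W}p\Big)\Big]. \tag{3.7}$$

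The first consequence identifies when protection is asymptotically free.

**Corollary 3.2.** *The upper bound in (1.5) holds for all $p\le n\le N$ and $r>0$. If $p/n\to0$, then*

$$\Delta_N(r)\to0\ \text{ for every }r>0\quad\Longleftrightarrow\quad p^{-1}\log(eN/n)\to0. \tag{3.8}$$

To verify this, take $c=c_0/2$ and $I-A=(I+W)^{-1}$, and write $d=\mathrm{tr}(I+W)^{-1}$. Then $\rho(A,W)=\tau(W)$ and $D_{I-A}\ge d$. If $cd\ge\log(eN/n)$, the middle term of (3.7) is at most $C/p\le C\gamma$. Otherwise, protection gives $R-\tau(W)\le1-\tau(W)=d/p\le\gamma/c$. This proves the upper bound, and with it the sufficiency in (3.8). If $\gamma\ge\gamma_0>0$ along a subsequence, Theorem 2.1 with $r=C_1/\gamma_0$ proves the necessity.

The second consequence concerns the balls $\{\mathrm{tr}W\le pr\}$, on which Pinsker's bound equals $r/(1+r)$. Here exponentially many contrasts can be protected.

**Corollary 3.3.** *Assume (2.1). If $\kappa<(1-\log2)/2$ and $c\in(\kappa/2,c_0)$, then for every $r>0$,*

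$$\lim\ \sup_{\mathcal U\in\mathcal F_N}\ \sup_{\mathrm{tr}W\le pr}R(\hat\Xi_P,\Xi)=\frac r{1+r}. \tag{3.9}$$

*For every $\kappa$ and every $r>0$,*

$$\liminf\ \sup_{\mathcal U\in\mathcal F_N}\ \inf_{\hat\Xi\in\mathcal P(\mathcal U)}\ \sup_{\mathrm{tr}W\le pr}R(\hat\Xi,\Xi)\ge1-\frac{\theta(\kappa)}{1+r}, \tag{3.10}$$

*which exceeds Pinsker's bound when $\kappa>1-\log2$.*

For (3.10), apply Theorem 2.2 with $w<r$. The $\pi_w$-probability of the ball tends to one, and protected estimators have risk at most one outside it. Now let $w\uparrow r$. For the upper bound in (3.9), take $A=r(1+r)^{-1}I$ in (3.7). Then $D_{I-A}=p$, and $\rho(A,W)\le r/(1+r)$ on the ball.

Three remarks supplement these results.

a) Beran's parameter sets $\{p^{-1}\sum_jb_j\lambda_j(W)\le r\}$, where the $\lambda_j$ are eigenvalues and $b_j\ge1$, lie in the ball $\{\mathrm{tr}W\le pr\}$. When $p/n\to0$ and $\gamma\to0$, the argument for Corollary 3.2 gives $R(\hat\Xi_P,\Xi)\le\tau(W)+o(1)$ uniformly on each of them.

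b) Fix $p$ and $r\ge C_1p$, and let $n\to\infty$. By (1.5), the ratio $\Delta_N(r)/\gamma$ eventually lies between two positive absolute constants, however $N$ varies.

c) The weak limit serves only to make protection exact. The proof shows that the explicit estimator $X-G^{(k)}$ satisfies (1.3) and (3.7) up to an additive $32/k$.

## 4. Application to the Multivariate Linear Model

This section asks whether a shrinkage fit can be at least as good as least squares at every design point. Let $Y=H\Theta+E$, where the design $H$ is $m\times n$ of rank $n$ and the rows of $E$ are independent $N_p(0,I_p)$. Let the columns of $O$ be an orthonormal basis for the range of $H$. Then $X=O'Y$ is sufficient and follows the trend model with $\Xi=O'H\Theta$.

A fit $H\hat\Theta$ has the form $O\hat\Xi$, and $|H\hat\Theta-H\Theta|=|\hat\Xi-\Xi|$. Its value at the $j$-th design point is $\hat\Xi'o_j$, where $o_j'$ is the $j$-th row of $O$. Call the fit protected if, for every $\Theta$ and $j$, the mean squared error of this vector is at most the least squares value $p|o_j|^2$. Define $\Delta^{\rm lin}(r)$ as in (1.4), with the outer supremum over designs and the infimum over protected fits $H\hat\Theta$.

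**Corollary 4.1.** *If $m\ge2n$, then $\Delta_{m-n}(r)\le\Delta^{\rm lin}(r)\le\Delta_{m+n}(r)$. If also $p/n\to0$, then $\Delta^{\rm lin}(r)\to0$ for every $r>0$ if and only if $p^{-1}\log(m/n)\to0$.*

For the upper bound, protect the coordinate vectors and the normalized nonzero $o_j$. For the lower bound, take any $\mathcal U\in\mathcal F_N$ with $N=m-n$. Let $H$ consist of the rows $N^{-1/2}u_j'$ followed by the rows of $(I-N^{-1}\sum_ju_ju_j')^{1/2}$. Then $H'H=I$, so we may take $O=H$, and every protected fit is protected on $\mathcal U$. The last assertion follows from (3.8).

**Example.** In the original trend model, suppose we protect the average over every window of consecutive times. Then $N=n(n+1)/2$. For fixed $r$, the price is at most a constant multiple of $p^{-1}\log(en)+(p/n)^{2/3}\log(2n/p)$. Protecting every difference of two window averages as well changes only the constant.

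## 5. Argument Details

This section proves Theorems 2.1, 2.2 and 3.1.

**A restricted Bayes bound.** Following the approach of Hodges and Lehmann [15] and Bickel [4], we attach Lagrange multipliers to the constraints. Each contrast gets its own alternative prior, and the multipliers combine into a random matrix.

Let $1\le d\le p$, $t>1$ and $\mu>0$, and let $v_1,\dots,v_K$ be unit vectors in $R^n$. Let $Y$ be an $n\times d$ standard Gaussian matrix. The density of $N_d(0,tI)$ relative to $N_d(0,I)$ is $\Lambda(y)=t^{-d/2}\exp\{(1-1/t)|y|^2/2\}$. Define

$$F=\frac nK\sum_{j=1}^K\Lambda(Y'v_j)\,v_jv_j',\qquad J=(nd)^{-1}\mathrm E\,\mathrm{tr}[Y'(I+\mu F)^{-1}Y]. \tag{5.1}$$

**Lemma 5.1.** *Under the prior $\pi$, let the entries of $\Xi$ be independent centered normal, with variance $w$ in the first $d$ columns and variance $s$ in the others. If $\mathcal U\in\mathcal F_N$ contains $v_1,\dots,v_K$ and $\hat\Xi\in\mathcal P(\mathcal U)$, then*

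$$p\Big(1-\int R\,d\pi\Big)\le\frac d{1+w}\Big[\frac{\mu+2}t-\frac1{t^2}+\Big(1-\frac1t\Big)^2J\Big]+\frac{(1+\mu)(p-d)}{1+s}. \tag{5.2}$$

**Proof.** Write $\hat\Xi=X-G$. Protection makes $G$ square integrable under every prior. Define the gain for a contrast $v$ as $\mathrm E[2(Z'v)'(G'v)-|G'v|^2]$. Under $\pi$, the gains for $e_1,\dots,e_n$ sum to $np(1-\int R\,d\pi)$.

Form the prior $\pi^j$ from $\pi$ by adding $v_j\xi'$ to the first $d$ columns, with $\xi\sim N_d(0,(t-1)(1+w)I)$ independent. By protection, the gain for $v_j$ under $\pi^j$ is nonnegative. We bound the total gain under $\pi$ by adding to it $\mu n/K$ times each of these $K$ gains.

Use subscripts 1 and 2 for the two groups of columns. Under all these priors, $\mathrm E[Z_2|X]=X_2/(1+s)$. The second group thus contributes at most $(p-d)/(1+s)$ to any one gain, and at most $n(1+\mu)(p-d)/(1+s)$ to the sum.

For the first group, put $Y=(1+w)^{-1/2}X_1$ and $\tilde G=(1+w)^{1/2}G_1$. Under $\pi$, the matrix $Y$ is standard Gaussian and $\mathrm E[Z_1|X]=X_1/(1+w)$. Under $\pi^j$, the law of $X$ has density $\Lambda(Y'v_j)$ relative to its law under $\pi$, and $\mathrm E[Z_1'v_j|X]=X_1'v_j/[t(1+w)]$. The first group therefore contributes $(1+w)^{-1}$ times

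$$\mathrm E\,\mathrm{tr}[2\tilde G'(I+\mu F/t)Y-\tilde G'(I+\mu F)\tilde G]\le\mathrm E\,\mathrm{tr}[Y'(I+\mu F/t)^2(I+\mu F)^{-1}Y].$$

The lemma follows from $\mathrm E\,\mathrm{tr}(Y'FY)=ndt$ and the identity

$$\frac{(1+x/t)^2}{1+x}=\frac x{t^2}+\frac2t-\frac1{t^2}+\frac{(1-1/t)^2}{1+x}.\qquad∎ \tag{5.3}$$

For $h>0$, write

$$m_h=d^{-1}\mathrm E[\chi_d^2\,1(\chi^2_d\le hd)],\qquad \Lambda^*=\exp\{d[h(t-1)-\log t]/2\}.$$

**Lemma 5.2.** *Suppose that $4dt^2<n$ and $K^2e^{-n/(8t^2)}<1$. Put*

$$\Gamma=(1-4dt^2/n)^{-3/2}\,(1-K^2e^{-n/(8t^2)})^{-1}.$$

*There exist unit vectors $v_1,\dots,v_K$ for which*

$$J\le1-\frac{t\,m_h^2}{\mu^{-1}+t\Gamma+(n/K)\Lambda^*}. \tag{5.4}$$

**Proof.** Draw the $v_j$ independently and uniformly from the sphere, and let $z_{ij}=v_i'v_j$. For $i\ne j$, the even moments of $n^{1/2}z_{ij}$ are at most those of $N(0,1)$. Hence

$$\mathrm P[|z_{ij}|>1/(2t)]\le2e^{-n/(8t^2)},\qquad \mathrm E\,nz_{ij}^2e^{2dt^2z_{ij}^2}\le(1-4dt^2/n)^{-3/2}.$$

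Conditioning on the event that all these $|z_{ij}|$ are at most $1/(2t)$, we can fix a realization with

$$\max_{i\neq j}|z_{ij}|\le\frac1{2t},\qquad \frac n{K^2}\sum_{i\ne j}z_{ij}^2e^{2dt^2z_{ij}^2}\le\Gamma. \tag{5.5}$$

Let $\Lambda_h(y)=\Lambda(y)1(|y|^2\le htd)$, so that $\Lambda_h\le\Lambda^*$. Define $F_h$ as in (5.1), with $\Lambda_h$ in place of $\Lambda$. Then $0\preceq F_h\preceq F$ and $\mathrm E\,\mathrm{tr}(Y'F_hY)=ndt\,m_h$. For $x\ge0$ and real $a$, we have $(1+\mu x)^{-1}\le(1-ax)^2+a^2x/\mu$. Consequently

$$J\le1-2at\,m_h+a^2\big[t/\mu+(nd)^{-1}\mathrm E|F_hY|^2\big]. \tag{5.6}$$

With $y_j=Y'v_j$,

$$\mathrm E|F_hY|^2=(n/K)^2\sum_{i,j}z_{ij}\,\mathrm E[\Lambda_h(y_i)\Lambda_h(y_j)\,y_i'y_j]. \tag{5.7}$$

Each diagonal summand is at most $\Lambda^*td$. Fix $i\ne j$ and write $z=z_{ij}$. The coordinates of $(y_i\pm y_j)/\sqrt2$ are independent, with variances $1\pm z$. Multiplying their joint density by $\Lambda(y_i)\Lambda(y_j)$ gives $[1-(t-1)^2z^2]^{-d/2}$ times a Gaussian density with variances $t(1\pm z)/[1\mp(t-1)z]$. Under this new law, $y_i$ and $y_j$ have the same spherical distribution, and their cross-covariance is $t^2z[1-(t-1)^2z^2]^{-1}I_d$.

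Gebelein's inequality [12], in the vector form given by the Hermite expansion, applies to such a pair. It states that $|\mathrm Ef(y_i)f(y_j)|\le|\varrho|\,\mathrm Ef(y_i)^2$ for every centered square integrable $f$, where $\varrho$ is the coordinatewise correlation. Apply it to each coordinate of the odd function $y\,1(|y|^2\le htd)$. The $(i,j)$ summand in (5.7) is then at most

$$dt^2z^2[1-(t-1)^2z^2]^{-d/2-1}\le dt^2z^2e^{2dt^2z^2}.$$

By (5.5), $(nd)^{-1}\mathrm E|F_hY|^2\le(n/K)t\Lambda^*+t^2\Gamma$. Minimizing over $a$ in (5.6) gives (5.4). ∎

**Proof of Theorem 2.2.** If $t_\kappa\le2$, the bound is the unrestricted Bayes risk. Otherwise, fix $t\in(2,t_\kappa)$ and $h>1$ with $h(t-1)-\log t<\kappa$. Take $d=p$, $K=N-n$ and $\mu=1-2/t$.

Under (2.1), $\log K=o(n)$, so $\Gamma\to1$. Also $m_h\to1$ and $(n/K)\Lambda^*\to0$. Let $\mathcal U$ consist of the coordinate vectors and the vectors from Lemma 5.2. Then $\limsup J\le1/(1+\mu t)$. By (5.3) with $x=\mu t$, the bracket in (5.2) has upper limit at most

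$$\frac{(1+\mu)^2}{1+\mu t}=1-(1-2/t)^2 .$$

Let $t\uparrow t_\kappa$. ∎

**Proof of Theorem 2.1.** Put $d_*=\min\{p,\lfloor\log(N/n)/452\rfloor\}$ and $d=\max(1,d_*)$, so that $d/p\ge\gamma/1000$. We first choose $\mathcal U$, $t$ and $\mu\le80$ so that the bracket in (5.2) is at most $1/2$.

If $d_*=0$, take the $v_j$ to be the $n$ coordinate vectors, with $t=400$ and $\mu=80$. Here $d=1$ and $F\succeq t^{-1/2}I$. Thus $J\le1/5$, and the bracket is at most $82/400+1/5<1/2$.

If $d_*\ge1$, use Lemma 5.2 with $t=16$, $\mu=1$, $h=60$ and $K=\lceil ne^{450d}\rceil$. Then $K+n\le N$ and $(n/K)\Lambda^*\le1$. Also $1-m_h\le\mathrm E(\chi_d^2/d)^2/h\le0.05$. For $C_1$ large, the condition $n\ge C_1p$ ensures the hypotheses of the lemma and $\Gamma\le1.05$. Hence $J\le1/4$, and the bracket is at most $3/16+1/4<1/2$.

In either case, complete the list to a member of $\mathcal F_N$. Lemma 5.1 with $w=0$ and $s=810p/d$ shows that every protected estimator satisfies

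$$1-\int R\,d\pi\le0.6\,d/p. \tag{5.8}$$

Under $\pi$, the matrix $W$ has at least $d$ zero eigenvalues, so $\tau(W)\le1-d/p$. A standard Gaussian matrix with $n$ rows and at most $n$ columns has operator norm above $3\sqrt n$ with probability at most $e^{-n/2}$ [9, Theorem II.13]. For $C_1$ large, it follows that $\|W\|\le9s\le r$ with probability at least $0.9$.

Suppose that $R-\tau(W)\le\delta<d/p$ throughout $\{\|W\|\le r\}$. Since $R\le1$ everywhere, $1-\int R\,d\pi\ge0.9(d/p-\delta)$. Comparison with (5.8) gives $\delta\ge d/(3p)\ge\gamma/3000$. ∎

**A one-dimensional inequality.** The next lemma is the source of protection in Theorem 3.1.

**Lemma 5.3.** *Let $\sigma,\sigma_1,c_1$ be as in (3.2). There is $D_0$ such that the following holds for all $D\ge D_0$, $\zeta\ge0$ and $\vartheta>0$. Put $\epsilon=e^{-c_1D}$ and*

$$\ell(x)=-\sigma D\log(1+x)-\frac\zeta{1+x}-\vartheta x .$$

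*If $x$ has density proportional to $x^{\epsilon-1}e^{\ell(x)}$ on $(0,\infty)$, then*

$$\mathrm E\Big[\frac\zeta{(1+x)^2}-\frac{\sigma_1D}{1+x}\Big]\le4\vartheta. \tag{5.9}$$

**Proof.** If $\zeta\le\sigma_1D+4\vartheta$, the bound holds pointwise. Assume the contrary, and put $q=\sigma_1/\sigma\in(1,2)$. For $0\le x\le q-1$ we have $\zeta/q\ge\sigma D+(1+x)\vartheta$. On that interval, therefore,

$$\zeta\ge\ell'(x)\ge\zeta\psi(x)\ge0,\qquad \psi(x)=(1+x)^{-2}-q^{-1}(1+x)^{-1}. \tag{5.10}$$

By (3.2), $\sigma_1\int_0^{q-1}\psi>c_1$. Fix $0<x_1<x_2<x_3=q-1$ such that $c_2=\int_{x_1}^{x_2}\psi$ exceeds $c_1/\sigma_1$.

Let $\delta=(\sigma_1-\sigma)D$. The integrand in (5.9) equals $\ell'(x)-\delta/(1+x)+\vartheta$. It suffices to prove that

$$\int_0^\infty x^{\epsilon-1}e^{\ell(x)}\Big[\ell'(x)-\frac\delta{1+x}\Big]dx\le0. \tag{5.11}$$

By (5.10), the integral over $(0,x_1)$ is at most

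$$x_1^\epsilon e^{\ell(x_1)}\,\zeta/\epsilon\le x_1^\epsilon e^{\ell(x_1)}\,\zeta e^{c_1\zeta/\sigma_1}.$$

Take $D_0$ so large that $\delta x_1/(1+x_1)\ge2$. Integrating by parts and discarding the negative boundary term, we bound the integral over $(x_1,\infty)$ by

$$\int_{x_1}^\infty x^{\epsilon-1}e^{\ell}\Big[\frac1x-\frac\delta{1+x}\Big]dx\le-\int_{x_2}^{x_3}x^{\epsilon-2}e^\ell\,dx\le-x_1^\epsilon e^{\ell(x_1)}\Big(\frac1{x_2}-\frac1{x_3}\Big)e^{c_2\zeta}.$$

Since $c_2>c_1/\sigma_1$ and $\zeta\ge\sigma_1D_0$, the two bounds have negative sum when $D_0$ is large. ∎

**The average over $\alpha$.** For a contrast $u$, define $T_u(0)=0$ and

$$T_u(B)=\big\langle(1+\eta)|BX'Mu|^2-2(u'Mu)\,\mathrm{tr}B\big\rangle_B .$$

**Lemma 5.4.** *Suppose that $D_B\ge D_0$. For every $X$ and every $u\in\mathcal U$,*

$$S_u(G_B)+\eta|G_B'u|^2\le T_u(B)\le32/k, \tag{5.12}$$

*and*

$$\sum_{i=1}^nT_{e_i}(B)\le\mathcal E_B. \tag{5.13}$$

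**Proof.** Drop the subscript $B$ from $D$, $\epsilon$ and $\langle\cdot\rangle$. Write $b=\|B\|$, $Y=XB$, $g=Y'Mu$ and $\bar g=\langle g\rangle=G_B'u$. Since $\nabla_u\mathrm{tr}(Y'MY)=2Bg$, differentiation under the integral gives

$$\mathrm{div}_uG_B=\langle u'Mu\rangle\,\mathrm{tr}B-\frac1{2b}\big\langle(g-\bar g)'B(g-\bar g)\big\rangle\ge\langle u'Mu\rangle\,\mathrm{tr}B-\tfrac12\big\langle|g-\bar g|^2\big\rangle .$$

Together with $|\bar g|^2+\langle|g-\bar g|^2\rangle=\langle|g|^2\rangle$, this proves the first inequality in (5.12).

For the second, let $u=u_j$ and condition on all components of $\alpha$ except $\alpha_j$. Let $M_0$ be the value of $M$ at $\alpha_j=0$, and put $a=u'M_0u$ and $x=a\alpha_j$. The Sherman-Morrison formula gives

$$Mu=\frac{M_0u}{1+x},\qquad \det M=\frac{\det M_0}{1+x},\qquad \mathrm{tr}(Y'MY)=\text{const}+\frac{|Y'M_0u|^2}{a(1+x)}.$$

The conditional law of $x$ is therefore that of Lemma 5.3, with $\zeta=|Y'M_0u|^2/(4ab)$ and $\vartheta=1/(ka)$. The other contrasts affect it only through $\zeta$ and $\vartheta$. The integrand of $T_u(B)$ is at most

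$$4(1+\eta_0)\,ab\,\Big[\frac\zeta{(1+x)^2}-\frac{\sigma_1D}{1+x}\Big].$$

Its conditional mean is at most $16(1+\eta_0)b/k\le32/k$.

We turn to (5.13). For a function $f$ of $\alpha$, write $\dot f=\sum_j\alpha_j\,\partial f/\partial\alpha_j$. Suppose that $f$ is bounded above and $\dot f$ is bounded. Under the density proportional to $e^f\prod_j\alpha_j^{\epsilon-1}e^{-\alpha_j/k}$,

$$\mathrm E\dot f=-\epsilon N+k^{-1}\mathrm E\sum_j\alpha_j\ge-\epsilon N. \tag{5.14}$$

To see this, dilate $\alpha$ in the normalizing integral and differentiate with respect to the dilation factor.

Let $Q=\mathrm{tr}(I-M)$. From (3.1), $\dot M=-(M-M^2)$. Hence the dot derivative of $\log\det M$ is $-Q$, and $\dot Q=\mathrm{tr}(M-M^2)\le Q$. Applying (5.14) to $f=\sigma D\log\det M-\mathrm{tr}(Y'MY)/(4b)$ yields

$$\langle|MY|^2\rangle\le\langle\mathrm{tr}(Y'MY)\rangle-4b\sigma D\langle Q\rangle+4b\epsilon N.$$

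Put $\lambda=(\frac12-\sigma)D$, which lies in $(0,\sigma D)$. Since $\mathrm{tr}M=n-Q$ and $\mathrm{tr}B=bD$,

$$\big\langle|MY|^2-2\,\mathrm{tr}M\,\mathrm{tr}B\big\rangle\le\langle\mathrm{tr}(Y'MY)\rangle+4b\lambda\langle Q\rangle-2n\,\mathrm{tr}B+4b\epsilon N. \tag{5.15}$$

Next apply (5.14) to $f=\sigma D\log\det M+sQ$ for $0\le s\le\lambda$. The result is

$$\frac d{ds}\log\int e^{sQ}d\Pi_B\le\frac{\epsilon N}{\sigma D-s}.$$

Let $\mathcal K\ge0$ be the relative entropy of the measure defining $\langle\cdot\rangle$ with respect to $\Pi_B$. The variational inequality for relative entropy, together with the last display, gives

$$\lambda\langle Q\rangle\le\mathcal K+\log\int e^{\lambda Q}d\Pi_B\le\mathcal K+\epsilon N\log\frac{2\sigma}{4\sigma-1}.$$

By (3.4), $\Psi_B=\langle\mathrm{tr}(Y'MY)\rangle+4b\mathcal K$. As $b\le1$, the right side of (5.15) is thus at most $\Psi_B-2n\,\mathrm{tr}B+C_2\epsilon N$. Finally, $M^2\preceq M$ implies $\eta\langle|MY|^2\rangle\le\eta\Psi_B$. Adding these two bounds proves (5.13). ∎

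**Proof of Theorem 3.1.** The derivatives of $G^{(k)}$ grow at most polynomially, so (2.4) applies. Fix $u\in\mathcal U$, and write $g_B=G_B'u$ and $\bar g=\int g_B\,d\omega$. By (3.4) and (3.5),

$$\beta\nabla_u\mathcal E_B=2\beta(1+\eta)Bg_B=\eta^{1/2}Bg_B.$$

Differentiating (3.6), we obtain

$$\begin{aligned}S_u(G^{(k)})&=\int\big[S_u(G_B)-|g_B-\bar g|^2+2\eta^{1/2}(g_B-\bar g)'Bg_B\big]d\omega\\&\le\int\big[S_u(G_B)+\eta|g_B|^2\big]d\omega .\end{aligned}$$

The conclusions of Lemma 5.4 hold trivially at $B=0$. Therefore

$$S_u(G^{(k)})\le32/k,\qquad \sum_{i=1}^nS_{e_i}(G^{(k)})\le\int\mathcal E_B\,d\omega. \tag{5.16}$$

For each $\Xi$, the density of $X$ is bounded by a multiple of $e^{-|X|}$. The risks in (1.1) and (1.3) are thus continuous convex functions of $G\in L^2(e^{-|X|}dX)$, and so are weakly lower semicontinuous. The first inequality in (5.16) now shows that $\hat\Xi_P$ is protected. In particular, $R(\hat\Xi_P,\Xi)\le1$.

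It remains to prove (3.7). Put $B_0=I-A$, so that

$$\rho(A,W)-1=p^{-1}\mathrm{tr}[B_0^2(I+W)-2B_0]\ge-2\,\mathrm{tr}B_0/p .$$

For $C$ large, (3.7) follows from $R\le1$ in each of three cases:

- $\rho(A,W)\ge1$;
- $\|B_0\|\le\eta$, since then $\rho(A,W)\ge1-2\eta$;
- $cD_{B_0}\le c_1D_0$, since then $\mathrm{tr}B_0\le c_1D_0/c$, while the middle term of (3.7) is at least $Ce^{-c_1D_0}/p$.

Assume that none of these holds. Then $\mathrm{tr}[B_0^2(I+W)]\le2p$. Let $\delta=\eta^2/(1+\mathrm{tr}W/p)$ and $\mathcal B=(1-\delta)B_0+\delta\mathcal A$. Every $B\in\mathcal B$ satisfies

$$\mathrm{tr}B\ge(1-\eta)\,\mathrm{tr}B_0,\qquad \|B\|\le(1+\eta)\|B_0\|,\qquad |(B-B_0)(I+W)^{1/2}|\le\eta\sqrt p .$$

By (3.2), $c_1D_B\ge cD_{B_0}>c_1D_0$ on $\mathcal B$, and hence $\nu(\mathcal B)=\delta^{p(p+1)/2}$. Because $M\preceq I$, we have $\Psi_B\le|XB|^2$. Moreover,

$$\mathrm E|XB|^2=n\,\mathrm{tr}[B^2(I+W)]\le n\,\mathrm{tr}[B_0^2(I+W)]+4\eta np .$$

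It follows that, for $B\in\mathcal B$,

$$\mathrm E\,\mathcal E_B\le np[\rho(A,W)-1+12\eta]+C_2Ne^{-cD_{B_0}}. \tag{5.17}$$

The measure $\omega$ minimizes the mean of $\mathcal E_B$ plus $\beta^{-1}$ times the relative entropy with respect to normalized $\nu$. Compare it with the uniform distribution on $\mathcal B$. Since $\nu$ has mass at most 2,

$$\int\mathcal E_B\,d\omega\le\nu(\mathcal B)^{-1}\int_{\mathcal B}\mathcal E_B\,d\nu+\beta^{-1}p^2\log(2/\delta).$$

Combining this with (2.4), (5.16) and (5.17) gives, for every $k$,

$$R(X-G^{(k)},\Xi)\le\rho(A,W)+\frac{C_2N}{np}e^{-cD_{B_0}}+12\eta+\frac{4p}{n\eta^{1/2}}\log\frac2\delta .$$

The bound passes to the weak limit. Substituting $\eta=\eta_0(p/n)^{2/3}$ yields (3.7). ∎

## 6. Discussion

This paper measures how far the domination of least squares in Beran's theorem can be strengthened. With known covariance and $p/n\to0$, the answer is governed by $p^{-1}\log(eN/n)$. The lower bounds rest on a simple obstruction. Among very many contrasts, noise alone produces large values in directions spread throughout $R^n$. A protected estimator must treat each of them as a possible signal, and so must shrink less everywhere. The upper bound shows that, when the contrasts are few relative to the exponential of the effective dimension, shrinkage can be relaxed selectively at negligible cost.

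Several points remain open. For the random trend model with $\log n\ll p\ll n$, the critical exponent is exactly $\kappa=1-\log2$. For uniform attainment of Pinsker's bound over deterministic trends, Corollary 3.3 locates it only between $(1-\log2)/2$ and $1-\log2$. We do not claim that the adaptation term $(p/n)^{2/3}$ or the absolute constants are best possible. Finally, our protected estimators use the known covariance matrix, and we give no efficient algorithm for the integrals that define $\hat\Xi_P$.
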